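\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Deep Hedging Beyond Bimodality]{Deep Hedging Beyond Bimodality:\\ One Non-Convex Fee Can Create\\ Exponentially Many Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maggiolo, Nuti, \v{S}trupl and Szehr proved that the optimal action-value function $Q^*$ of a hedging problem is concave in the action under concave increasing utility and convex transaction costs. They gave bimodal examples for particular non-convex costs. We show that without convexity even a subexponential bound on the number of modes fails. Consider one stock, exponential utility and any continuous cost that vanishes at zero, is positive elsewhere and is twice differentiable on a punctured neighborhood of zero. If the cost is not convex, then for every $n\geq2$ there is an arbitrage-free Markov market with $n$ trading dates and at most nine prices per date in which $Q^*$ has at least $2^{\lfloor n/2\rfloor}$ modes in the first trade. A single non-convex date suffices: the other dates may carry proportional or quadratic costs. For capped proportional fees and a bounded number of prices per date we prove an exponential upper bound. For the capped fee of one of their experiments we construct an example on the prices $1,\dots,9$ with exponentially many modes, whose depth is inverse polynomial in their number. All our markets are worst-case constructions with time-dependent transition probabilities.
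\end{abstract}
\maketitle

\section{Introduction}

The seller of a derivative offsets its risk by trading the underlying asset, and each trade incurs a fee. \emph{Deep hedging} (DH)~\cite{DH} computes trading strategies by gradient ascent over continuous deterministic policies. Its reliability therefore depends on the local maxima of expected utility. Maggiolo, Nuti, \v{S}trupl and Szehr~\cite{MNSS} relate these maxima to the modes of the optimal action-value function $Q^*$. They prove that $Q^*$ is concave in the action if the utility is concave and increasing and the cost is convex~\cite[Thm.~1]{MNSS}. They also exhibit capped fees for which $Q^*$ is bimodal~\cite[Sec.~4.2, App.~C]{MNSS}.

This leaves open how much of their theorem survives without convexity. One might hope that a barely non-convex fee, or a fee that is non-convex on one date only, produces few modes in a small market. A handful of restarts could then explore them all.

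We show that this hope fails for exponential utility. \emph{Every} non-convex cost that satisfies the mild conditions of Sec.~\ref{sec:market} produces $2^{\lfloor n/2\rfloor}$ modes in some market with $n$ trading dates and at most nine prices per date (Thm.~\ref{thm:main}). The worst-case number of modes is thus either one or at least exponential. In the proof, non-convexity is used only once, to create one kink in the value function. The remaining dates multiply this kink, and they can do so with convex costs. For capped fees we prove that the exponential order is correct. For a fee used in~\cite{MNSS} we also give a quantitative example on the price grid of that paper (Thm.~\ref{thm:capped}).

Several lines of work are related. Bhandari and Russo~\cite{BR} give conditions under which policy gradient objectives have no spurious local optima. Kim et al.~\cite{KDBL} compare the local optima of dynamic programming with those of one-shot optimization, and Jain et al.~\cite{Jain} study deterministic policy gradients on multimodal $Q$-functions. In finance, Belak, Mich and Seifried~\cite{BMS} compute no-trade regions for retail fee schedules. Curato, Gatheral and Lillo~\cite{CGL} find multiple locally optimal execution schedules under nonlinear impact. Many local optima are to be expected in the $n$-dimensional space of schedules, since independent binary choices multiply. Our modes lie in one scalar action, in a market with only $O(n)$ nodes. Creating oscillations by repeated doubling, and bounding them by counting pieces, are ideas familiar from Telgarsky's work on deep networks~\cite{Tel}. Shifts by powers of two also generate exponentially large grids in lot-sizing~\cite[Sec.~3.5]{MAS}. Here the doubling has to be carried out by the market, with a cost that we do not get to choose. We know of no earlier exponential lower bound on the number of modes of $Q^*$ in hedging.

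Two matters are outside our scope. (1) Our markets have time-dependent transition probabilities, some of them very small, and we make no claim about calibrated models. (2) We count local optima, but we do not prove that approximately optimal hedging is computationally hard.

\section{Replication with exponential utility}

\subsection{The market and the investor}\label{sec:market}
We use the model of~\cite[Sec.~2 and App.~C]{MNSS} with one stock. A \emph{market} is a Markov chain $X_0,\dots,X_n$ of positive prices with $X_0$ deterministic. It has \emph{width} at most $L$ if each $X_k$ takes at most $L$ values. It is \emph{arbitrage-free} if from each node the price either stays constant or can move both up and down.

Holdings lie in a compact interval $\A$ of positive length. A \emph{cost} is a continuous function $c$ on $\A-\A$ with $c(0)=0$ and $c(v)>0$ for $v\neq0$. It is \emph{regular} if it is twice differentiable on a punctured neighborhood of $0$. Proportional, quadratic, square-root, tiered and capped fees are all regular.

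A state $s=(k,\delta,x,y)$ records the date, holding, price and cash. At a date $k<n$ the investor picks a new holding $a\in\A$ and pays $x(a-\delta)+c_k(a-\delta)$, where $c_k$ is a cost. At date $n$ the reward is $u(y+\delta x+Z(x))$, where $Z$ is the payoff of the derivative position. We take $u(y)=-e^{-y}$. Every exponential utility reduces to this one by a change of currency unit and a positive factor.

\subsection{The Bellman recursion}
Under exponential utility cash factors out of the value function, as in~\cite{HN}. For a closed interval $I\subset\A$ of positive length put
\[
(T_{x,I}\psi)(\delta)=\min_{a\in I}\big[\psi(a)+x(a-\delta)+c_k(a-\delta)\big].
\]
The date $k$ will be clear from the context. Let $p_k$ denote the transition probabilities. Backward induction gives $V^*(s)=-\exp(\varphi_{k,x}(\delta)-y)$, where
\begin{equation}\label{eq:bellman}
\varphi_{n,x}(a)=-xa-Z(x),\quad
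\psi_{k,x}=\log\sum_{x'}p_k(x,x')e^{\varphi_{k+1,x'}},\quad
\varphi_{k,x}=T_{x,\A}\psi_{k,x}.
\end{equation}
Moreover,
\begin{equation}\label{eq:Q}
\log(-Q^*(s,a))=\psi_{k,x}(a)+x(a-\delta)+c_k(a-\delta)-y.
\end{equation}

\subsection{Counting modes}
A continuous function $F$ on an interval has $M$ \emph{separated modes} if there are points $b_0<\dots<b_M$ such that the maxima $m_i=\max_{[b_{i-1},b_i]}F$ are pairwise distinct and the \emph{depth}
\[
\min_i m_i-\max_j F(b_j)
\]
is positive. Such a function has $M$ local maxima, at most one of which is global. The property is preserved by small uniform perturbations and by continuous strictly increasing transformations of $F$. A concave function cannot have two separated modes.

\section{On the Number of Modes of the Optimal Action-Value Function}

\subsection{Mathematical Preliminaries}
We first free the recursion~\eqref{eq:bellman} from the constraints of a market. A \emph{combination} of functions $\varphi_i$ is a function $\log\sum_i\omega_ie^{\varphi_i}$ with weights $\omega_i\geq0$, not all zero. The weights need not sum to one. Adding a constant to a combination, or combining combinations, gives a combination again.

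A \emph{scheme} is a sequence of \emph{layers}. Each layer is a finite list of functions on $\A$, and each function is labeled by a real price $x$.
\begin{itemize}
\item Layer $0$ consists of functions $a\mapsto-xa$ with distinct $x$.
\item Each function in layer $j\geq1$ is a \emph{gate} $T_{x,I}\psi$ with cost $c_{n-j}$, where $\psi$ is a combination of layer $j-1$.
\item An \emph{output} is a function $F(a)=\psi(a)+x(a-\delta_0)+c_0(a-\delta_0)$, where $\psi$ is a combination of layer $n-1$, $x\in\R$ and $\delta_0\in\A$.
\end{itemize}
The width of a scheme is the length of its longest layer. Gates are non-expansive in the uniform norm and continuous in their prices and weights. The function $-xa$ is fixed by $T_{x,\A}$, so it can be copied from one layer to the next. This corresponds to an absorbing price.

\subsection{Non-Convex Costs and Exponentially Many Modes}
The following theorem is our main result.

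\begin{theorem}\label{thm:main}
Let $n\geq2$, let $c$ be a regular cost and let $\tilde c$ be a cost that is not convex. Set $c_0=\dots=c_{n-2}=c$ and $c_{n-1}=\tilde c$, and let the utility be exponential.
\begin{enumerate}
\item For every payoff $Z$ there are an arbitrage-free market of width at most $9$ and an initial state $s_0$ such that $Q^*(s_0,\cdot)$ has $2^{\lfloor n/2\rfloor}$ separated modes.
\item The same conclusion holds in a martingale market of width at most $11$, with $Z$ a suitable short position in butterfly spreads.
\end{enumerate}
\end{theorem}

Taking $\tilde c=c$ gives a converse to~\cite[Thm.~1]{MNSS}. A regular cost is either convex, and allows at most one separated mode, or it allows $2^{\lfloor n/2\rfloor}$ of them. Taking $c$ proportional or quadratic shows that the convexity hypothesis cannot be waived even on one date. The second part shows that a drift in the stock is not needed. The prices depend on $n$, and the proof bounds neither their jumps nor the depth of the modes. Sec.~\ref{sec:capped} gives an example with both bounds.

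The proof rests on three lemmas, which are proved in App.~\ref{app}. The costs are those of Thm.~\ref{thm:main}.

\begin{lemma}[From schemes to markets]\label{le:market}
Let $F$ be an output of a scheme of width $L$ and let $\eta>0$. For every $Z$ there are an arbitrage-free market of width at most $L+2$ and an initial state $s_0$ such that $\log(-Q^*(s_0,\cdot))$ is uniformly within $\eta$ of $F$ plus a constant. The same holds with a martingale market of width at most $L+4$ and a suitable short butterfly position $Z$.
\end{lemma}

\begin{lemma}[One kink]\label{le:kink}
There are $r>0$, a gate $\varphi$ with cost $\tilde c$ and inputs $0,\pm ra$, and an interior point $z_1$ of $\A$, at which $\varphi$ has finite one-sided derivatives with $\varphi'(z_1-)>\varphi'(z_1+)$.
\end{lemma}

We now look at functions through a window of small size $w$. A \emph{$w$-scheme} has layer $0$ equal to $\{0,\pm a/\sqrt w,\pm ra\}$. Each later layer consists of $0,\pm a/\sqrt w$ and at most four further functions. Its width is thus at most $7$.

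Let $D$ be $\R$ or $[-1,1]$ and let $z$ be an interior point of $\A$. A finite tuple $(f_i)$ of continuous functions on $D$ is \emph{attainable at $(j,z)$} if the following holds. For every compact interval $J\subset D$, every $\eta>0$ and all sufficiently small $w$, layer $j$ of some $w$-scheme has combinations $\psi_i$ with
\[
|w^{-2}\psi_i(z+wt)-f_i(t)|\leq\eta\qquad\text{for all $i$ and all $t\in J$.}
\]

\begin{lemma}[Attainable functions]\label{le:calculus}
Let $j\geq1$.
\begin{enumerate}
\item[(a)] If $(f_i)$ is attainable at $(j,z)$, then so is every tuple of functions of the form $\sum p_if_i+P$. Here $p_i\geq0$, $\sum p_i\leq1$ and $P$ is a convex polynomial of degree at most two.
\item[(b)] For every $\beta>0$ the function $-\beta|t|$ is attainable at $(1,z_1)$.
\item[(c)] Let $D=\R$, let $c''(v_0)=q$ and let $z-v_0$ be interior to $\A$. Let $g$ be attainable at $(j,z)$, with $g(t)+qt^2/2$ growing superlinearly as $|t|\to\infty$. Put
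\[
G(\tau)=\min_{t\in\R}\big[g(t)+q(t-\tau)^2/2\big].
\]
Then every pair of translates of $G$ is attainable at $(j+1,z-v_0)$.
\item[(d)] Let $D=[-1,1]$ and let $c$ be linear on each side of $0$, near $0$. For $\xi>0$ put
\[
B_\xi g(\tau)=\min_{\tau\leq t\leq1}[g(t)+\xi(t-\tau)],\quad
S_\xi g(\tau)=\min_{-1\leq t\leq\tau}[g(t)+\xi(\tau-t)].
\]
Take a tuple of at most four functions attainable at $(j,z)$, and apply to each entry some $B_\xi$, some $S_\xi$ or the identity. The result is attainable at $(j+1,z)$.
\item[(e)] Let $g$ be attainable at $(n-1,z)$, let $c''(v_0)=q$ and let $z-v_0\in\A$. If $-g(t)-qt^2/2$ has $M$ separated modes, then so does $-F$ for an output $F$ of some $w$-scheme.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
By Lem.~\ref{le:market} it suffices to meet the hypotheses of Lem.~\ref{le:calculus}(e) with $M\geq2^{\lfloor n/2\rfloor}$. Letters (a)--(e) refer to that lemma. For a finite arithmetic progression $\Gamma$ write $E_\Gamma(t)=\frac12\dist(t,\Gamma)^2$, and let $\Gamma^+$ be $\Gamma$ with its midpoints inserted.

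\medskip
\emph{(i) Suppose that $c''$ is non-zero at points arbitrarily close to $0$.}
Choose $v_0$ with $q=c''(v_0)\neq0$, so small that $z_j=z_1-(j-1)v_0$ is interior to $\A$ for $1\leq j\leq n$. We claim that for $1\leq j\leq n-1$ a function
\begin{equation}\label{eq:inv}
f_j(t)=-qt^2/2+\beta E_\Gamma(t),\qquad \beta>0,\quad|\Gamma|=2^{j-1}+1,
\end{equation}
is attainable at $(j,z_j)$. For $j=1$ take $\Gamma=\{-1,1\}$ and $\beta=|q|$. Then $f_1=(\beta-q)t^2/2-\beta|t|+\beta/2$, which is attainable by (a) and (b).

Given $f_j$, put $\theta=|q|/2$ and $g=f_j+\theta t^2/2$. Then
\[
g(t)+\frac q2(t-\tau)^2=\frac\theta2\Big(t-\frac{q\tau}\theta\Big)^2+\beta E_\Gamma(t)+\frac{q-2|q|}2\tau^2 .
\]
Minimizing over $t$, separately for each point of $\Gamma$, gives
\[
G(\tau)=\frac{q-2|q|}2\tau^2+\beta'E_{\Gamma'}(\tau),\qquad
\beta'=\frac{4\theta\beta}{\theta+\beta},\quad\Gamma'=\frac\theta q\,\Gamma .
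\]
Let $h$ be the spacing of $\Gamma'$. The distributional second derivative of $E_{\Gamma'}$ is Lebesgue measure minus an atom of mass $h$ at each midpoint of $\Gamma'$. Averaging the translates by $\pm h/4$ splits each atom into two of mass $h/2$, located at the midpoints of $(\Gamma')^+$. Hence
\[
\tfrac12\big[G(\tau-h/4)+G(\tau+h/4)\big]+(|q|-q)\tau^2
=-q\tau^2/2+\beta'E_{(\Gamma')^+}(\tau)
\]
up to an affine function. Since $|(\Gamma')^+|=2^j+1$, the claim for $j+1$ follows from (c) and (a).

Finally take $g=f_{n-1}+\eta t$ with small $\eta>0$. Then $-g-qt^2/2=-\beta E_\Gamma-\eta t$ has one separated mode near each point of $\Gamma$. Their number is $2^{n-2}+1\geq2^{\lfloor n/2\rfloor}$.

\medskip
\emph{(ii) Otherwise $c$ is linear on each side of $0$, near $0$.}
Take $D=[-1,1]$ and keep the base point $z_1$. Call a tuple \emph{available in layer $j$} if it is a uniform limit of positive multiples of tuples attainable at $(j,z_1)$. Availability is preserved by uniform limits. By (a), applied after division by a common large constant, it is preserved by forming non-negative linear combinations and adding convex quadratics. The operators in (d) are non-expansive, $B_\xi(\lambda g)=\lambda B_{\xi/\lambda}g$, and likewise for $S_\xi$. So (d) holds for available tuples too.

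Let $\Gamma$ have endpoints $\pm1$ and spacing $h$. Write $d=\dist(\cdot,\Gamma)\in[0,h/2]$, so that $E_\Gamma=d^2/2$, and put $O_\Gamma=(h/2-d)^2/2$. For $\Gamma=\{-1,1\}$ these functions are $(1-|t|)^2/2$ and $t^2/2$. This pair is available in layer $1$ by (a) and (b).

We claim that if $(E_\Gamma,O_\Gamma)$ is available in layer $j$, then $(E_{\Gamma^+},O_{\Gamma^+})$ is available in layer $j+2$. Two applications of (d) give
\[
\big(S_1B_3(\Lambda E_\Gamma),\ S_3B_1(\Lambda E_\Gamma),\ E_\Gamma,\ O_\Gamma\big)
\]
for every $\Lambda>0$. Note that
\[
S_{\xi'}B_\xi g(\tau)=\min_{t\in D}\big[g(t)+\xi(t-\tau)^++\xi'(\tau-t)^+\big].
\]
As $\Lambda\to\infty$, the first two entries converge uniformly to these minima with $g=0$ and $t$ restricted to $\Gamma$. Call the limits $U_1$ and $U_2$. At distance $\varrho\in[0,h]$ to the right of a point of $\Gamma$,
\[
U_1=\min\{\varrho,3(h-\varrho)\},\qquad U_2=\min\{3\varrho,h-\varrho\}.
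\]
Therefore $U_1+U_2=4\min\{d,h/4\}$. Also $\dist(\cdot,\Gamma^+)=\min\{d,h/2-d\}$. Treating $d\leq h/4$ and $d\geq h/4$ separately, we obtain
\[
E_{\Gamma^+}=O_\Gamma+\frac h8(U_1+U_2)-\frac{h^2}8,\qquad
O_{\Gamma^+}=\frac{E_\Gamma+O_\Gamma}2-\frac{h^2}{32}.
\]
This proves the claim.

Apply the claim $\lfloor n/2\rfloor-1$ times, followed by one identity step if $n$ is odd. We are now in layer $n-1$. One more use of the formula for $O_{\Gamma^+}$, which needs no new layer, makes $O_\Gamma$ available for the progression with $2^{\lfloor n/2\rfloor}$ cells. For small $\eta>0$ the function $-O_\Gamma-\eta t$ has one separated mode in each cell. The property survives scaling and small perturbations, so it holds for $-g$ with some attainable $g$. Apply (e) with a small $v_0\neq0$, for which $q=0$.
\end{proof}

The modes carry over to the objective of DH. Let $\Pi^c$ be the set of continuous deterministic policies with the uniform metric, and let $J^\pi=V^\pi(s_0)$. The argument is that of~\cite[Thm.~2]{MNSS}.

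\begin{corollary}
In the markets of Thm.~\ref{thm:main}, the map $\pi\mapsto J^\pi$ has at least $2^{\lfloor n/2\rfloor}$ local maximizers on $\Pi^c$ with pairwise distinct values. They lie in different connected components of one superlevel set.
\end{corollary}
\begin{proof}
Let $a_i$ maximize $Q^*(s_0,\cdot)$ on $[b_{i-1},b_i]$, with value $m_i$. An investor who plays $a_i$ and then follows an optimal Markov policy visits finitely many states. These decisions extend to some $\pi_i\in\Pi^c$, and $J^{\pi_i}=m_i$. Every policy satisfies $J^\pi\leq Q^*(s_0,\pi(s_0))$, so $\pi_i$ is a local maximizer. On the set $\{J^\pi\geq\min_im_i\}$ the continuous map $\pi\mapsto\pi(s_0)$ avoids every $b_j$. This separates the $\pi_i$.
\end{proof}

\section{Quantitative Findings for Capped Fees}\label{sec:capped}

The non-convex costs in~\cite{MNSS} are capped proportional fees. For these fees and a fixed width $L\geq9$, the worst-case number of separated modes is $2^{\Theta(n)}$, by Thm.~\ref{thm:main} and the first part of the next theorem. The second part takes its utility and fee from~\cite[Sec.~4.2.3]{MNSS}, and its prices and option from~\cite[Sec.~4.2.1]{MNSS}. We use a continuous action interval, impose no cash bounds and choose our own transition probabilities, which are not trinomial.

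\begin{theorem}\label{thm:capped}
Let the utility be exponential and let the cost at every date be $c(v)=\min\{\kappa|v|,b\}$ with $\kappa,b>0$.
\begin{enumerate}
\item In a market of width at most $L$, the function $Q^*(s_0,\cdot)$ has at most $(8L+1)^n$ separated modes.
\item Let $u(y)=-2e^{-y/2}$, $\kappa=12.5$, $b=2.5$, $\A=[0,2]$, $Z(x)=-(x-5)^+$, $X_0=5$ and $\delta_0=0.4$. Let $n\geq2$ and $M=2^{\lfloor n/2\rfloor-1}$. There is an arbitrage-free market on $\{1,\dots,9\}$ in which the certainty equivalent $C=u^{-1}(Q^*(s_0,\cdot))$ has $M$ separated modes of depth at least $2^{-13}M^{-8}$. Each of them falls short of $\max C$ by more than the fee cap $2.5$.
\end{enumerate}
\end{theorem}

The depth has to decay at least polynomially in $M$. In every market on these prices with $X_0=5$, the function $C$ is $16.5$-Lipschitz, as the start of the proof of the second part shows. So $M$ separated modes have depth at most $16.5/M$.

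\begin{proof}[Proof of Thm.~\ref{thm:capped}]
\emph{1.} Suppose that $\A$ is divided into $N$ intervals, on each of which all $\varphi_{k+1,x'}$ are convex. Let $J$ be one of them. Then $\psi_{k,x}$ is convex on $J$. For $\delta\in J$, the value $\varphi_{k,x}(\delta)$ is the least of four terms, according to whether the investor pays the proportional fee to move within $J$, to the left of $J$ or to the right of $J$, or pays $b$. The first term is convex in $\delta$ and the other three are affine.

The minimum of the affine terms has at most three pieces. On each piece, the set where the convex term is at most the affine one is an interval. So each price adds at most $8$ division points to $J$, and $(8L+1)N$ intervals suffice at date $k$. We start with $N=1$ at date $n$, and the first fee adds two division points. Thus~\eqref{eq:Q} at $s_0$ is convex on each of at most $(8L+1)^{n-1}+2\leq(8L+1)^n$ intervals. None of them can contain the maximizers of two separated modes.

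\medskip
\emph{2.} Halve all money amounts and center the prices, replacing $X$ by $x=(X-5)/2\in[-2,2]$. Centering changes an output only by a constant, see App.~\ref{app:market}. Now $\kappa=25/4$ and $b=5/4$. If $\psi$ is $2$-Lipschitz, then $\psi(a)+xa$ is $4$-Lipschitz. Since $4<\kappa$, a trade at the proportional rate never pays, and
\begin{equation}\label{eq:fixed}
T_{x,\A}\psi(\delta)=\min\Big\{\psi(\delta),\ b+\min_{a\in\A}[\psi(a)+x(a-\delta)]\Big\}.
\end{equation}
This function is again $2$-Lipschitz, so~\eqref{eq:fixed} applies throughout.

We build a scheme with $I=\A$ in all gates and describe it by the exponentials of its functions. Combinations then become non-negative linear combinations. Let $W=[3/2,2]$. We say that $H$ \emph{carries $f$ with gain $\varepsilon$} if $0<H\leq1$ on $\A$ and $H-\varepsilon f$ is constant on $W$. The gain can be lowered by scaling $H$. Layer $0$ has the prices $0,\pm1$. Later layers use the following gates, at five distinct prices.

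\emph{Constant, at price $1/2$.} Input $1$ gives output $1$, because $b-\delta/2>0$.

\emph{Reference, at price $-3/2$.} Input $1$ gives $K(\delta)=\min\{1,e^{3\delta/2-7/4}\}$. Thus $K=1$ on $W$ and $K(0)=e^{-7/4}$.

\emph{Storage, at prices $-1$ and $-1/2$.} Let $H$ carry $f$ with gain $\varepsilon$, and use the input $(1+H)/2\in(1/2,1]$. For $\delta\in W$ and $a\in\A$ we have $b+x(a-\delta)\geq3/4>\log2$. So the output equals the input on $W$, and it is no larger elsewhere. It carries $f$ with gain $\varepsilon/2$.

\emph{Truncation, at price $0$.} With $H$ as before and $p\in[0,1]$, use the input
\[
G_p=\tfrac{15}{16}(pK+1-p)+\tfrac1{16}H.
\]
On $W$ it equals $(15+H)/16\in(15/16,1]$ for every $p$. The output is $\min\{G_p,\ell_p\}$ with $\ell_p=e^b\min_\A G_p$. We have $\ell_0>1$ and
\begin{equation}\label{eq:level}
\ell_1\leq e^bG_1(0)\leq\tfrac1{16}\big(15e^{-1/2}+e^{5/4}\big)<\tfrac{15}{16}.
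\end{equation}
By continuity in $p$, the output can be made to carry $\min\{f,\lambda\}$ with gain $\varepsilon/16$, for any $\lambda\in f(W)$.

For $h=1,\frac12,\frac14,\dots$ put $d=\dist(\cdot,\frac32+h\mathbb Z)$, $\hat E_h=\cosh d$ and $\hat O_h=\cosh(h/2-d)$. With $\lambda=\cosh(h/4)$ we have
\begin{equation}\label{eq:cosh}
\min\{\hat E_h,\lambda\}+\min\{\hat O_h,\lambda\}=\hat E_{h/2}+\lambda,\qquad
\hat E_h+\hat O_h=2\lambda\hat O_{h/2}.
\end{equation}
The functions $\frac14\cosh(a-\frac32)$ and $\frac14\cosh(2-a)$ are combinations of layer $0$. They carry $\hat E_1$ and $\hat O_1$ with gain $1/4$. Store them in layer $1$, with gain $1/8$. Include the constant and reference gates in every layer from layer $1$ on.

Suppose that combinations of some layer $j\geq1$ carry $\hat E_h$ and $\hat O_h$ with gain $\varepsilon$. In layer $j+1$ truncate $\hat E_h$ at $\lambda$, and store $\hat E_h$ and $\hat O_h$. In layer $j+2$ truncate $\hat O_h$ at $\lambda$, and store $\min\{\hat E_h,\lambda\}$ and $(\hat E_h+\hat O_h)/2$. These three gates have gains $\varepsilon/32$, $\varepsilon/32$ and $\varepsilon/4$. By~\eqref{eq:cosh}, combinations of layer $j+2$ carry $\hat E_{h/2}$ and $\hat O_{h/2}$ with gain $\varepsilon/64$.

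After $\lfloor n/2\rfloor-1$ rounds we have $h=1/M$ and gain $M^{-6}/8$. Average the two functions, and store the result once more if $n$ is odd. This gives a combination $H$ of layer $n-1$ that carries $\hat O_{h/2}$ with gain $M^{-6}/16$. Put $G_1=(15K+H)/16$ and take the output $F(a)=\log G_1(a)+c(a-\delta_0)$, at price $0$.

The fee equals $b$ on $W$ and at $a=0$. The interval $W$ consists of $M$ periods of $\hat O_{h/2}$. In each period this function is $\cosh(h/4)>1+h^2/32$ at the ends and $1$ in the middle. Since $G_1\leq1$, the ends exceed the middle in $F$ by more than $M^{-6}h^2/(256\cdot32)=2^{-13}M^{-8}$. By~\eqref{eq:level}, $F>F(0)+b$ on $W$.

Now add the absorbing prices $\pm2$ to all layers, and add a small multiple of $\cosh2a$ to $G_1$. This term is strictly increasing on $W$, so the $M$ minima become distinct. Give the prices $\pm2$ much smaller positive weights in all other gates. The strict inequalities above persist. The normalization~\eqref{eq:normalize} turns the scheme into an arbitrage-free market on $\{1,\dots,9\}$ with the given $Z$. In the original currency $C=-2F+\mathrm{const}$, which proves both bounds.
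\end{proof}

\section{Conclusions}
For regular costs and exponential utility, convexity is exactly the condition that keeps the worst-case number of modes of $Q^*$ subexponential in markets of width nine. Neither a small violation nor a violation on a single date is safe, because convex costs can multiply a kink once it exists. A subexponential bound beyond~\cite[Thm.~1]{MNSS} must therefore restrict the market or disregard shallow modes. We do not know whether exponential growth persists when all transition probabilities are bounded away from zero.

\appendix
\section{Proofs of the Lemmas}\label{app}

\subsection{From Schemes to Markets}\label{app:market}
\begin{proof}[Proof of Lem.~\ref{le:market}]
\emph{Removing the intervals $I$.} Add the absorbing prices $\pm R$ to every layer. Replace each original gate $T_{x,[a_1,a_2]}\psi$ by $T_{x,\A}\psi_R$, where
\[
\psi_R(a)=\log\big(e^{\psi(a)}+e^{R(a_1-a)}+e^{R(a-a_2)}\big).
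\]
The difference $\psi_R-\psi$ is non-negative. As $R\to\infty$ it tends to $0$ uniformly on compact subsets of $(a_1,a_2)$, and to $\infty$ uniformly at any positive distance from $[a_1,a_2]$. The objective of the gate is uniformly continuous in $(a,\delta)$, so the new gate converges uniformly to the old one. Gates are non-expansive, so the output converges as well.

Fix a large $R$, with all original prices in $(-R,R)$. Give both absorbing prices a small positive weight in the output. Move the prices of the original gates slightly, so that prices are distinct within each layer. Finally add a constant $\rho>3R$ to all prices. This subtracts $\rho a$ from every function in every layer and changes the output by a constant.

\emph{Normalizing the weights.} Identify layer $n-k$ with date $k$, and the output with date $0$. Let $\omega_k(x,x')$ be the weights. In the manner of Doob's $h$-transform, put
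\begin{equation}\label{eq:normalize}
h_n(x)=e^{-Z(x)},\quad
\frac1{h_k(x)}=\sum_{x'}\frac{\omega_k(x,x')}{h_{k+1}(x')},\quad
p_k(x,x')=\frac{h_k(x)\,\omega_k(x,x')}{h_{k+1}(x')}.
\end{equation}
The $p_k$ are transition probabilities. By backward induction in~\eqref{eq:bellman}, $\varphi_{k,x}-\log h_k(x)$ is the function of the scheme at that node. So~\eqref{eq:Q} equals the output up to a constant. Each node is either absorbing or can reach both $\rho-R$ and $\rho+R$, so the market is arbitrage-free.

\emph{The martingale version.} Add two more absorbing prices $\rho\pm3R$, and let $Z(x)=-\Lambda(3R-|x-\rho|)^+$. At the old nodes use~\eqref{eq:normalize} with the sum multiplied by $2$. The transitions to old nodes then have total mass $1/2$ and some conditional mean $\mu\in[\rho-R,\rho+R]$. Since $2x-\mu\in[\rho-3R,\rho+3R]$, the other half can be split between the new prices so that the overall mean is $x$.

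At the old nodes, the functions $\varphi_{k,x}-\log h_k(x)$ obey the recursion of the scheme with two extra inputs. These inputs are the fixed linear functions of the new prices, and their weights are at most $1/h_k(x)$. As $\Lambda\to\infty$ we have $h_n\geq e^{2R\Lambda}\to\infty$ at all old nodes, and hence $h_k\to\infty$ there for every $k$. So the extra inputs become negligible.
\end{proof}

\subsection{Creating a Kink}
\begin{proof}[Proof of Lem.~\ref{le:kink}]
Convexity is a local property and $\tilde c$ is continuous. So some interior point $v^*$ of $\A-\A$ has no neighborhood on which $\tilde c$ is convex. Choose $m$ such that $m$ and $m-v^*$ are interior to $\A$. Arbitrarily close to $v^*$ there are $v_1<v_0<v_2$ and a number $x$ such that $g(v)=xv+\tilde c(v)$ satisfies $g(v_1)=g(v_2)<g(v_0)$. Put $d=v_2-v_1$ and $Y=[v_0-2d,v_0+2d]$. Take the three points so close to $v^*$ that $m-Y$ and $[m-3d,m+3d]$ lie in the interior of $\A$.

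The function $\Psi(t)=\log(1+e^{-3rd/2}\cosh rt)$ is positive, even, smooth and strictly convex. For large $r$,
\[
\Psi(d)<g(v_0)-g(v_1),\qquad\Psi(2d)-\Psi(0)>\max g-\min g.
\]
Let $\varphi=T_{x,\A}\Psi(\cdot-m)$. For $y$ in a neighborhood of $Y$,
\[
\varphi(m-y)=\min_{v:\ m-y+v\in\A}\big[g(v)+\Psi(v-y)\big].
\]
Every $v$ with $|v-y|\leq3d$ is feasible. Comparison with $v=y$ shows that all minimizers satisfy $|v-y|<2d$.

The point $v_0$ is not a minimizer for any $y\in Y$. Indeed, if $y\geq v_0$, then either $v_0<v_2\leq y$ or $0<v_2-y<d$. In both cases $v_2$ is strictly better than $v_0$. If $y\leq v_0$, use $v_1$ in the same way. Consider the set of $y\in Y$ with a minimizer above $v_0$, and the set with a minimizer below $v_0$. These sets are closed and cover $Y$. The first contains the right endpoint of $Y$ and the second the left one. So they share a point $y_0$, which has two distinct minimizers.

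For $y$ near $y_0$ the minimum may be taken over the fixed compact set $|v-y_0|\leq5d/2$. The objective and its $y$-derivative are jointly continuous. By Danskin's theorem~\cite{Dan}, the right and left derivatives of the minimum at $y_0$ are the least and the greatest value of $-\Psi'(v-y_0)$ over the minimizers. They differ because $\Psi'$ is strictly increasing. Take $z_1=m-y_0$.
\end{proof}

\subsection{Operations on Attainable Functions}
\begin{proof}[Proof of Lem.~\ref{le:calculus}]
All estimates are uniform on compact sets of $t$ and $\tau$ as $w\to0$. Additive constants may depend on $w$ and are absorbed into the weights.

(a) Up to constants, $P$ is a locally uniform limit of polynomials $\alpha(t-t_0)^2/2$ with $\alpha>0$. So assume that it has this form. Given combinations $\psi_i$ that approximate the $f_i$, put
\[
e^{\psi(a)}=\frac1{1+\alpha w}\Big[\sum p_ie^{\psi_i(a)}+1-\sum p_i+\alpha w\cosh\frac{a-z-wt_0}{\sqrt w}\Big].
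\]
Then $\psi$ is a combination of the same layer. At $a=z+wt$ we have $\psi_i=O(w^2)$, and the last term in the bracket is $\alpha w+w^2P(t)+O(w^3)$. Hence $\psi=\sum p_i\psi_i+w^2P(t)+O(w^3)$.

(b) Put the gate $\varphi$ of Lem.~\ref{le:kink} in layer $1$. Write $\varphi(z_1+h)=\varphi(z_1)+\lambda h-\mu|h|+o(|h|)$ with $\mu>0$, and let $p=\beta w/\mu$. At $z_1+wt$,
\[
\log\frac{1+pe^{\varphi-\varphi(z_1)}}{1+p}=w^2\beta\big(\lambda t/\mu-|t|\big)+o(w^2).
\]
Remove the linear term by (a).

(c) To obtain $G(\tau-\sigma)$ for $\tau\in J$, choose a compact interval $J'$ that contains all the corresponding minimizers $t$. Use a gate with $I=z+wJ'$ and $x=-c'(v_0)+wq\sigma$, whose input approximates $g$ on $J'$. For $a=z+wt$ and $\delta=z-v_0+w\tau$ the trade is $v=v_0+w(t-\tau)$. Taylor's formula gives
\[
xv+c(v)=\mathrm{const}+w^2q(t-\tau+\sigma)^2/2+o(w^2).
\]
Minimize over $t\in J'$. Two translates need two gates.

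(d) Near $0$ write $c(v)=\kappa_+v^++\kappa_-v^-$ with $\kappa_\pm>0$. Use $I=z+wD$, so that the trade is $v=w(t-\tau)$. For $x=-\kappa_++w\xi$,
\[
w^{-2}\big(xv+c(v)\big)=\xi(t-\tau)^++\Big(\frac{\kappa_++\kappa_-}w-\xi\Big)(\tau-t)^+ .
\]
The second coefficient tends to infinity and $g$ is uniformly continuous. So the rescaled gate converges uniformly to $B_\xi g$, up to the error in its input. In the same way $x=\kappa_--w\xi$ gives $S_\xi g$. For $x=0$ both coefficients tend to infinity, which gives $g$.

(e) Take $\delta_0=z-v_0$ and $x=-c'(v_0)$, and let $\psi$ approximate $g$ within $\eta$ on $[b_0,b_M]$. By Taylor's formula, $w^{-2}F(z+wt)$ is within $\eta+o(1)$ of $g(t)+qt^2/2$ plus a constant on this interval. Separated modes persist when $\eta$ and $w$ are small.
\end{proof}

\end{document}
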